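# Optimal Pathwise Convergence Exponents for Markov Chain Sampling Methods with Hölder Continuous Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter proved that interpolated Metropolis and heat-bath chains with small Gaussian steps converge weakly to Langevin diffusions when the energy has a bounded Lipschitz gradient. We find the rate of this convergence on path space, at fixed temperature and in any fixed dimension. The energy need only be uniformly Hölder continuous with some exponent $\alpha\in(0,1]$. Let $\epsilon$ be the variance of the steps. Up to logarithmic factors, the Prokhorov distance for the uniform norm on a bounded time interval is at most $\epsilon^{\alpha/2}$ for the Metropolis chain and at most $\epsilon^{\min(\alpha,1/2)}$ for the heat-bath chain. For every $\alpha$ and every dimension, neither exponent can be increased over the Hölder class.

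**Key Words.** Sampling methods, diffusion approximation, strong approximation, distributional drift.

## 1. Introduction

A Gibbs distribution can be sampled with a Metropolis-type chain or with a Langevin diffusion. Gelfand and Mitter (Ref. 1) linked the two dynamics. They showed that, as the step variance $\epsilon$ tends to zero, the Metropolis and heat-bath chains converge on path space to one Langevin diffusion, run at two different speeds. Their theorem requires a bounded Lipschitz gradient and gives no rate. Since the chains never evaluate a gradient, it is natural to ask how closely they follow the diffusion when the energy is rough.

Much of the later literature lets the dimension grow (Ref. 2). In fixed dimension, spectral estimates for rough densities on bounded domains appear in Ref. 3, and weak convergence for continuous densities was announced, without a rate, in Ref. 4. For smooth energies, Ref. 5 bounds the error in expectations at a fixed time by $O(\epsilon^{1/2})$. The closest pathwise result is that of Ref. 6, which gives a root-mean-square uniform error $O(\epsilon^{1/4})$ for Metropolis chains of smooth spin systems. Higher orders at grid times are known when the proposal uses derivatives of a smooth energy (Refs. 7, 8). Ref. 8 also shows that the heat-bath (Barker) rule can reduce the bias of such schemes. For distributional drifts, Refs. 9 and 10 give strong rates for mollified Euler schemes in one dimension, in a range corresponding to Hölder energies of exponent above $1/2$.

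Here we determine the optimal exponent on path space for both chains, for every Hölder exponent $\alpha\in(0,1]$ and in every dimension. It is $\alpha/2$ for the Metropolis chain and $\min(\alpha,1/2)$ for the heat-bath chain. Under the hypothesis of Ref. 1, both exponents equal $1/2$. The heat-bath chain keeps this exponent down to $\alpha=1/2$, although the limiting drift is then only a distribution. The upper bound holds for every initial law and remains useful over time intervals growing like a power of $1/\epsilon$.

Our coupling follows the dyadic scheme of Komlós, Major, and Tusnády (Ref. 11), in the midpoint form used for random walk bridges in Ref. 12. Coupling on a coarse grid and filling in bridges was applied to scalar Euler schemes in Ref. 13, and Ref. 14 builds couplings on a grid from transition density estimates. The main difficulty here is that the midpoint laws are not translation invariant and have rough densities. We must show that errors are not amplified in passing from one scale to the next.

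Section 2 states and discusses the results. Section 3 proves the upper bound, and Section 4 the lower bounds.

## 2. Main Results and Discussion

Let $U$ be an energy function on $\mathbb R^d$, fix the temperature $T>0$, and put
$$V=U/k_BT,\qquad \omega=e^{-V}.$$
Fix $m\in\{1,\dots,d\}$. From the state $x$, the chain $\{X_k^\epsilon\}$ selects a set $I$ of $m$ coordinates uniformly at random. It proposes $y=x+\sqrt\epsilon\,\xi$, where $\xi$ is standard Gaussian in the coordinates in $I$ and zero in the others. The case $m=1$ is that of Ref. 1, and $m=d$ is the usual random walk proposal. The proposal is accepted with probability
$$s(x,y)=2s_0\,\frac{1+\Psi(u)}{1+e^{u}}\in[0,1],\qquad u=V(y)-V(x).\tag{1}$$
Here $0<s_0\le1$, and $\Psi$ is an even Borel function with $\Psi(0)=0$. Evenness is the detailed balance condition. We use the following assumptions.

**(A1)** For some $\alpha\in(0,1]$ and $K\ge1$, $|V(x)-V(y)|\le K|x-y|^\alpha$ whenever $|x-y|\le1$.

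**(A2)** On $[-1,1]$, $\Psi$ is Lipschitz and $\Psi(u)=O(|u|^q)$, where $1\le q\le2$.

The Metropolis rule $s=\min(1,e^{-u})$ has $s_0=1$, $\Psi(u)=(e^{-|u|}-1)/2$, and $q=1$. The heat-bath rule has $s_0=1/2$, $\Psi=0$, and $q=2$.

Let $y(\cdot)$ be the diffusion associated with the Dirichlet form $\frac12\int|\nabla f|^2\omega\,dx$ on $L^2(\omega\,dx)$. Its generator is
$$L=(2\omega)^{-1}\operatorname{div}(\omega\nabla\,\cdot\,).$$
Give the chain and the diffusion the same initial law, and set
$$x^\epsilon(t)=X^\epsilon_{\lfloor t/\epsilon\rfloor},\qquad x(t)=y(s_0mt/d).$$
When $U$ is Lipschitz, $x(\cdot)$ solves the Langevin equation
$$dx=-\frac{s_0m}{2dk_BT}\,\nabla U(x)\,dt+\sqrt{s_0m/d}\;dW.$$
For $m=1$ these are the limits of Ref. 1, slowed by the factor $1/d$. That factor is present in Eq. (6) of Ref. 1 but is dropped in the computation of the limit there.

Let $\rho_H(\epsilon)$ be the infimum of the numbers $r>0$ for which some coupling satisfies
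$$P\Big\{\sup_{t\le H}|x^\epsilon(t)-x(t)|>r\Big\}\le r.$$
This is the Prokhorov distance between the two laws for the uniform norm on $[0,H]$. Put
$$\gamma=\tfrac12\min(q\alpha,1).$$

**Theorem 2.1.** Assume (A1) and (A2). There is a constant $C$, depending only on $d$, $\alpha$, and the rule (1), with the following property. For every $\epsilon\le1/3$, every $H\ge1$, and every initial law, the two processes can be coupled so that
$$P\Big\{\sup_{t\le H}|x^\epsilon(t)-x(t)|>\Lambda\epsilon^\gamma\Big\}\le H\Lambda\epsilon^\gamma,\qquad \Lambda=C\,(K\log(1/\epsilon))^C.\tag{2}$$
In particular, $\rho_H(\epsilon)\le H\Lambda\epsilon^\gamma$, where:

(a) $\gamma=\alpha/2$ for the Metropolis method;

(b) $\gamma=\min(\alpha,1/2)$ for the heat-bath method.

**Theorem 2.2.** Assume (A2), and let $d$ and $m$ be arbitrary.

(a) For every energy satisfying (A1), every initial law, and all small $\epsilon$,
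$$\rho_1(\epsilon)\ge\tfrac12\,(\epsilon\log(1/\epsilon))^{1/2}.$$

(b) Let $q\alpha<1$. Suppose that $\Psi(u)=b_0|u|^q+o(|u|^q)$ as $u\to0$, with $b_0\ne0$ if $q<2$. Then there are a bounded energy satisfying (A1) and an initial law such that
$$\limsup_{\epsilon\to0}\epsilon^{-\gamma}\rho_1(\epsilon)>0.$$

Both classical rules have the expansion required in part (b), so their exponents are optimal for every $\alpha$. Every smooth rule of the form (1) has it with $q=2$. Thus no such rule has a better exponent than the heat-bath rule. Part (a) also shows that some logarithmic factor is necessary when $\gamma=1/2$.

Because $\Lambda$ is polynomial in $K$, the upper bound extends to growing and singular energies. In the next statement, proposals of infinite energy are rejected, and the diffusion is the minimal one on $\{V<\infty\}$.

**Corollary 2.1.** Assume (A2). Let $V:\mathbb R^d\to[0,\infty]$ satisfy $\int e^{-V/2}dx<\infty$. Suppose that, for $R\ge1$, $\min(V,R)$ satisfies (A1) with a fixed $\alpha$ and with $K$ bounded by a polynomial in $R$. Suppose also that the initial law has a density bounded by a multiple of $e^{-V}$. Then, for each $H\ge1$, there is a constant $C$ such that
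$$\rho_H(\epsilon)\le C(\log(1/\epsilon))^C\epsilon^\gamma,\qquad \epsilon\le1/3.$$

For example, finitely many Lennard-Jones particles in a quadratic trap are covered, with $\gamma=1/2$.

The coupling in (2) is not adapted to a prescribed Wiener process, so the theorem compares laws. We have not optimized the power of the logarithm or the dependence on $d$. Time-dependent temperatures, which Ref. 1 also discusses, are not treated.

## 3. Proof of Theorem 2.1

Replacing $V(x)$ by $V(rx)$, with $r=K^{-1/\alpha}$, changes $(K,\epsilon,H)$ into $(1,\epsilon/r^2,H/r^2)$. We may therefore assume that $K=1$. We may also assume that $\epsilon$ is small, since otherwise (2) is trivial for large $C$. Put
$$h=\sqrt\epsilon,\qquad \ell=(\log(1/h))^2,\qquad \tau=s_0mh^2/d,$$
$$a=\min(\alpha,\tfrac12),\qquad \beta=2\gamma\le2a,\qquad \delta=h^\beta,\qquad t_*=\ell^{-36/a^2}.$$
It suffices to compare $Y(t)=X^\epsilon_{\lfloor t/\tau\rfloor}$ with $y(t)$ on $[0,H]$.

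Constants, including those implied by $\lesssim$, depend only on $d$, $\alpha$, and the rule. A quantity is *negligible* if it is $O(h^n)$ for every $n$, uniformly in the remaining variables. The symbol $\|\cdot\|$ denotes the supremum norm on bounded Borel functions and the corresponding operator norm. We write $\Pi$ for the kernel of the chain, $P_t$ for the semigroup of $y(\cdot)$, and $g_t$ for the density of $N(0,t\,\mathrm{Id})$.

We use four known results.

**(K1)** (Refs. 15, 16.) Under (A1), volume doubling and the Poincaré inequality hold for $\omega\,dx$, uniformly on balls of bounded radius. Consequently, $y(\cdot)$ is conservative and can be started at any point. It has a continuous transition density with $\omega(x)p_t(x,y)=\omega(y)p_t(y,x)$ and, for some $b>1$,
$$p_t(x,y)+t|\partial_tp_t(x,y)|\lesssim g_{bt}(x-y),\qquad t\le1.$$
By the strong Markov property, $P_x\{\sup_{s\le t}|y(s)-x|>\ell\sqrt t\}$ is negligible for $t\le1$. Diffusions whose energies differ by a constant on an open set have the same law until they leave it.

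**(K2)** (Ref. 17, Theorem 8.32, rescaled.) If $\operatorname{div}(\omega\nabla u)=\omega f$ weakly in a ball of radius $2r\le2$, then on the concentric ball of radius $r$,
$$r\sup|\nabla u|+r^{1+a}[\nabla u]_a\lesssim\sup|u|+r^2\sup|f|.$$
Here $[\,\cdot\,]_a$ is the Hölder seminorm, and the suprema on the right are over the larger ball.

**(K3)** (Ref. 18, Section 2.1.) Let $Q_t$ be a contraction semigroup with resolvent $R(\lambda)$. The bound $\|\partial_tQ_t\|\lesssim1/t$ for $t\le1$ is equivalent to $\|\lambda R(\lambda)\|\lesssim1$ for $\operatorname{Re}\lambda\ge1$.

**(K4)** (Refs. 19, 20.) Let $A^r$ be the closed $r$-neighborhood of a closed set $A$. The standard Gaussian measure $\mathcal N$ satisfies $\mathcal N(A^r)\ge\Phi(\Phi^{-1}(\mathcal N(A))+r)$, where $\Phi$ is the normal distribution function. Since $\Phi'\ge\Phi(1-\Phi)/2$, it follows that
$$\mathcal N(A^r)\ge\mathcal N(A)+(r/6)\min\{\mathcal N(A),1-\mathcal N(A)\},\qquad r\le1.$$
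If probability measures satisfy $\mu(A)\le\mu'(A^r)+p$ for all closed $A$, they have a coupling in which the distance exceeds $r$ with probability at most $p$.

We begin by writing the chain in divergence form. Let $\nu$ be $d/m$ times the law of $\xi$, and put
$$T_yf(x)=f(x+hy),\qquad D_y=T_y-1,\qquad\langle y\rangle=1+|y|,$$
$$\kappa_\xi(x)=\omega(x)s(x,x+h\xi)/s_0.$$
Thus $\kappa_\xi$ is $1+\Psi(D_\xi V)$ times the harmonic mean of $\omega$ and $T_\xi\omega$. By symmetry, $\Pi=1+\tau L_h$, where
$$\omega L_hf=\frac1{h^2}\int\kappa_\xi D_\xi f\,\nu(d\xi)=-\frac1{2h^2}\int D_{-\xi}(\kappa_\xi D_\xi f)\,\nu(d\xi).\tag{3}$$
In the first two lemmas we assume in addition that
$$\|V\|\le\ell^{-2}.\tag{4}$$
For $\operatorname{Re}\lambda\ge1$, define
$$\eta=h|\lambda|^{1/2},\qquad\|v\|_*=\|v\|+\sup_y\frac{\|D_yv\|}{\eta\langle y\rangle},\qquad S=[\omega(\lambda-L_h)]^{-1}.$$

**Lemma 3.1.** Assume (4). Then
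$$\|\lambda Sv\|_*\lesssim\|v\|,\qquad\|\lambda SD_yv\|_*\lesssim\ell\eta\langle y\rangle\|v\|.\tag{5}$$
If $\eta\le1$, then also
$$\|\lambda SD_zD_yv\|\lesssim\ell^2\eta^{1+a}\langle y\rangle\langle z\rangle\|v\|.\tag{6}$$

**Proof.** Let $L_h^0$ be the operator $L_h$ for $V=0$, and let $R_0$ be its resolvent. Let $G_I$ be Gaussian smoothing with variance $h^2$ in the coordinates in $I$. Then $e^{tL_h^0}=\prod_IE\,G_I^{n_I}$, where each $n_I$ is Poisson with mean a fixed multiple of $t/h^2$.

Comparison of Gaussian densities gives $\|(G_I-1)G_I^n\|\lesssim(n+1)^{-1}$. It also gives $\|D_yG_I^n\|\lesssim\langle y\rangle(n+1)^{-1/2}$ when $y$ is supported in $I$. Now $E(n_I+1)^{-1}\lesssim h^2/(t+h^2)$. Splitting a general $y$ into coordinates, we get
$$\|L_h^0e^{tL_h^0}\|\lesssim1/t,\qquad\|D_ye^{tL_h^0}\|\lesssim h\langle y\rangle(t+h^2)^{-1/2}.$$
By (K3), $\|\lambda R_0(\lambda)\|\lesssim1$. The resolvent identity then shows that $R_0(\lambda)$ is $R_0(|\lambda|)$ times a uniformly bounded operator. All these operators commute with translations. Integrating against $e^{-|\lambda|t}$ therefore gives
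$$\|\lambda D_yR_0\|\lesssim\eta\langle y\rangle,\qquad\|\lambda D_zD_yR_0\|\lesssim\ell\eta^2\langle y\rangle\langle z\rangle.$$
Hence $R_0$ satisfies (5).

Say that an operator $B$ has size $r$ if
$$B=\lambda\chi+\frac1{2h^2}\int D_{-\xi}\,\chi_\xi\, D_\xi\,\nu(d\xi),$$
where $\chi$ and $\chi_\xi$ are multipliers bounded by $r$. Any kernel $\tilde S$ satisfying (5) then satisfies
$$\|\tilde SBv\|_*\lesssim\ell r\|v\|_*.\tag{7}$$
By (3) and (4), $S^{-1}=R_0^{-1}+B$ with $B$ of size $O(\ell^{-2})$. The Neumann series for $S=(1+R_0B)^{-1}R_0$ thus converges in $\|\cdot\|_*$. This proves (5).

For (6), we use Nirenberg's method of translations. The operator $S'=T_{-z}ST_z$ corresponds to a translate of $V$, so it satisfies (5). Moreover, $S'-S=SBS'$ with $B$ of size $O(\eta^a\langle z\rangle)$. Since
$$SD_z=T_z(S'-S)+D_zS,$$
(5) and (7) bound the left side of (6) by a constant times $(\ell\eta^a+\eta)\langle z\rangle\,\ell\eta\langle y\rangle\|v\|$. □

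**Lemma 3.2.** Assume (4). The resolvents $R_h$ of $L_h$ and $R$ of $P_t$ satisfy
$$\|\lambda(R_h-R)\|\lesssim\ell^2\eta^\beta,\qquad\operatorname{Re}\lambda\ge1.$$

**Proof.** Both $\lambda R_h=\lambda S\omega$ and $\lambda R$ are bounded, by (5), (K1), and (K3). So we may assume that $\eta\le1$. Let $\|f\|\le1$, $u=\lambda Rf$, and $J=\omega\nabla u$. Then
$$\tfrac12\operatorname{div}J=\lambda\omega(u-f)=O(|\lambda|),\qquad\lambda R_hf-u=S(\omega L_hu-\tfrac12\operatorname{div}J).$$
Put $\varphi=h\xi\cdot\nabla u$. From (K2) with $r=|\lambda|^{-1/2}$ and from (A1),
$$\|\varphi\|\lesssim\eta\langle\xi\rangle,\qquad\|D_y\omega\|\lesssim\eta^a\langle y\rangle,\qquad\|D_y\varphi\|+\|D_y(\omega\varphi)\|\lesssim\eta^{1+a}\langle\xi\rangle\langle y\rangle.\tag{8}$$

For a set $A$ of coordinates, let $M_A=E\,T_{Z_A}$, where $Z_A$ is centered Gaussian with variance $1/4$ in the coordinates in $A$ and zero in the others. Write $M$ when $A$ contains all coordinates. With $I$ the support of $\xi$, put $F_\xi=T_{\xi/2}M_{I^c}(\omega\varphi)$. Gaussian integration by parts gives the exact identity
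$$-\frac1{2h^2}\int D_{-\xi}F_\xi\,\nu(d\xi)=\frac1h\int\xi\cdot T_{\xi/2}M_{I^c}J\,\nu(d\xi)=\tfrac12M\operatorname{div}J.\tag{9}$$
Setting $E_\xi=\kappa_\xi D_\xi u-F_\xi$, we obtain
$$\lambda R_hf-u=\tfrac12S(M-1)\operatorname{div}J-\frac1{2h^2}\int SD_{-\xi}E_\xi\,\nu(d\xi).\tag{10}$$
Since $M-1$ is a Gaussian average of the operators $D_y$, the first term is $O(\ell\eta)$ by (5).

To treat the second term, write $\Box_y=\frac12(T_y+T_{-y})-1=-\frac12D_yD_{-y}$. We have
$$T_{-\xi/2}D_\xi u=\varphi+\int_{-1/2}^{1/2}\Box_{s\xi}\varphi\,ds,\qquad T_{-\xi/2}\kappa_\xi=\omega+\Box_{\xi/2}\omega+O(\eta^\beta\langle\xi\rangle^2).$$
The second formula uses (A2) and the fact that the harmonic and arithmetic means differ by a quadratic term. Hence
$$T_{-\xi/2}E_\xi=\int_{-1/2}^{1/2}\omega\,\Box_{s\xi}\varphi\,ds+\varphi\,\Box_{\xi/2}\omega-E\,\Box_{Z_{I^c}}(\omega\varphi)+O(\eta^{1+\beta}\langle\xi\rangle^3).$$
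To each of the three main terms, apply the identity
$$\psi\,\Box_y\chi=-\tfrac12D_y(\psi D_{-y}\chi)+\tfrac12(D_y\psi)\,T_yD_{-y}\chi.$$
By (8), this expresses $E_\xi$ as a sum of averages of terms $D_yv$ with $\|v\|\lesssim\eta^{1+a}$, plus a remainder $O(\eta^{1+\beta})$. These bounds carry polynomial factors in $\langle\xi\rangle$ and $\langle y\rangle$, which are integrable.

In (10), the terms $D_yv$ contribute $O(\eta^{-2}\ell^2\eta^{2+2a})$ by (6). The remainder contributes $O(\eta^{-2}\ell\eta^{2+\beta})$ by (5). Since $2a\ge\beta$, the lemma follows. □

We now drop assumption (4).

**Lemma 3.3.** Let $h^2\le t\le t_*$, with $t/\tau$ an integer. Then
$$\|\Pi^{t/\tau}-P_t\|\lesssim\ell^2\delta/\sqrt t,\tag{11}$$
and $P_x\{\sup_{s\le t}|Y(s)-x|>\ell\sqrt t\}$ is negligible.

**Proof.** Suppose first that (4) holds. The square of a resolvent is the Laplace transform of $t$ times the semigroup. Laplace inversion and Lemma 3.2 give
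$$\|e^{tL_h}-P_t\|\lesssim\frac1t\int_{\operatorname{Re}\lambda=1/t}\|R_h^2-R^2\|\,|d\lambda|\lesssim\ell^2(h/\sqrt t)^\beta\le\ell^2\delta/\sqrt t.$$

To pass to discrete time, put $Q_n=e^{n(\Pi-1)}$ and $e_n=\|\Pi^n-Q_n\|$, for $n\tau\le1$. By (5) and (K3), $\|(\Pi-1)^2Q_j\|\lesssim j^{-2}$. Also,
$$\Pi-Q_1=-(\Pi-1)^2\int_0^1(1-s)Q_s\,ds.$$
Telescoping gives $\|Q_j(\Pi^k-Q_k)\|\lesssim k/j^2$. If $n=j+k\ge2$ and $|j-k|\le1$, expanding $\Pi^j\Pi^k-Q_jQ_k$ therefore yields
$$e_n\le e_je_k+C_1/n.\tag{12}$$

When $V=0$, $e_n$ does not depend on $h$ and tends to zero. Indeed, both increment laws are then mixtures of centered Gaussians with diagonal covariances, whose diagonal entries divided by $n\tau$ tend to one in probability. Under (4), $e_n$ differs from its value for $V=0$ by $O(n\ell^{-2})$. We can thus fix $n_0\ge13C_1$ such that $e_n\le1/20$ for $n_0\le n\le2n_0$ and small $h$. Induction in (12) gives $e_n\le n_0/(10n)$ for $n\ge n_0$. Hence $e_{t/\tau}\lesssim h^2/t$, and (11) follows.

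For the exit estimate, we remove the drift by a change of variable of Zvonkin's type. Take $\lambda=1/t$, $\phi(x)=x_i$, and $\chi=S(\omega L_h\phi)$. By (3),
$$\omega L_h\phi=-\frac1{2h}\int D_{-\xi}\big((\kappa_\xi-1)\xi_i\big)\,\nu(d\xi),$$
so $\|\chi\|_*\lesssim\sqrt t$ by (5). Since $L_h(\phi+\chi)=\chi/t$, the sequence
$$Z_n=(\phi+\chi)(X_n^\epsilon)-(\tau/t)\sum_{k<n}\chi(X_k^\epsilon)$$
is a martingale. Each increment is $O(h\langle\xi\rangle)$, where $\xi$ is the current proposal variable. The conditional mean of $\exp(\pm(Z_{n+1}-Z_n)/\sqrt t)$ is therefore at most $1+Ch^2/t$. Doob's inequality gives
$$P\Big\{\max_{n\le t/\tau}|Z_n-Z_0|>r\sqrt t\Big\}\lesssim e^{-r}.$$
As $Z_n-\phi(X_n^\epsilon)=O(\sqrt t)$ for $n\le t/\tau$, the exit estimate follows.

For general $V$ and a starting point $x$, truncate $V-V(x)$ at $\pm\ell^{-2}$. The truncated energy satisfies (A1) and (4). It equals $V-V(x)$ on the ball about $x$ of radius $\ell^{-2/\alpha}\ge3\ell\sqrt{t_*}$. Outside a negligible event, its chain, all the proposals, and its diffusion stay in this ball up to time $t$. Both conclusions therefore carry over to $V$. □

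The next two lemmas give relative density estimates far into the Gaussian tails. In both, $N$ is a power of two in $[\ell^4,2\ell^4]$.

**Lemma 3.4.** Let $\vartheta(x,y)=p_t(x,y)/g_t(x-y)$. For $t\le t_*$ and $|x-y|\le3\ell\sqrt t$,
$$|\vartheta(x,y)-1|+\sqrt t\,|\nabla_x\vartheta(x,y)|\lesssim\ell^{-3}.$$

**Proof.** We enlarge $b$ when necessary. By (K1) and (K2), for $s\le1$,
$$\sqrt s\,|\nabla_xp_s(x,y)|+s^{(1+a)/2}[\nabla p_s(\cdot,y)]_{a,B(x,\sqrt s)}\lesssim g_{bs}(x-y).\tag{13}$$
Put $k(z)=p_r(x,z)/\omega(z)=p_r(z,x)/\omega(x)$ and $g(z)=g_{s-r}(z-y)$. Since $\int\operatorname{div}(k\nabla g)\,dz=0$,
$$\frac d{dr}\int\omega kg\,dz=-\frac12\int(\omega(z)-\omega(y))(\nabla k\cdot\nabla g+k\Delta g)\,dz.$$
We have $|\omega(z)-\omega(y)|\lesssim\omega(z)|z-y|^ae^{|z-y|}$ and $\omega(z)/\omega(x)\lesssim e^{|z-x|}$. The derivative is therefore bounded by a constant times
$$\big[r^{-1/2}(s-r)^{(a-1)/2}+(s-r)^{a/2-1}\big]\,g_{bs}(x-y).$$
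Integrating over $0<r<s$ gives $|p_s-g_s|\lesssim s^{a/2}g_{bs}$. Interpolating with (13) on balls of radius $s^{1/2+a/4}$, we get
$$|p_s-g_s|+\sqrt s\,|\nabla_x(p_s-g_s)|\lesssim s^{a^2/4}g_{bs}\le\ell^{-9}g_{bs},\qquad s\le t_*.\tag{14}$$

Now take $s=t/N$, and expand $p_t$ as the $N$-fold composition of $g_s+(p_s-g_s)$. A term with $k\ge1$ factors $p_s-g_s$ is bounded by $(C\ell^{-9})^kg_{t+k(b-1)s}$. In the stated region,
$$g_{t+k(b-1)s}\le g_t\exp\big(9\ell^2k(b-1)/2N\big)\le2^kg_t.$$
Summing the terms gives
$$|p_t-g_t|\le\big[(1+2C\ell^{-9})^N-1\big]g_t\lesssim\ell^{-5}g_t.$$
A gradient in $x$ falls on the first factor only. Using (14) and $|\nabla g_s|\lesssim s^{-1/2}g_{bs}$, we find in the same way that $|\nabla_x(p_t-g_t)|\lesssim s^{-1/2}\ell^{-5}g_t$. Finally, $s^{-1/2}\lesssim\ell^2/\sqrt t$ and $|\nabla\log g_t|\le3\ell/\sqrt t$. □

**Lemma 3.5.** Let $t/\tau$ be a power of two, with $\ell^{2d+12}\delta\le\sqrt t\le\sqrt{t_*}$. Then $\Pi^{t/\tau}(x,dy)$ differs negligibly in total variation from a kernel $\tilde p_t(x,y)\,dy$ supported on $|x-y|\le3\ell\sqrt t$, and on this set
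$$|\tilde p_t/p_t-1|\lesssim\ell^{2d+8}\delta/\sqrt t.$$

**Proof.** Let $s=t/N$; then $s\ge h^2$ and $s/\tau$ is an integer. Let $\Delta$ be the signed kernel $\Pi^{s/\tau}-P_s$, restricted to $|x-y|\le\ell\sqrt s$. By Lemma 3.3 and (K1), $\Pi^{t/\tau}-(P_s+\Delta)^N$ has negligible norm, and
$$\|\Delta\|\lesssim\zeta:=\ell^4\delta/\sqrt t.$$

We use exponential weights, as in Davies' method for heat kernels. For $|\theta|\le3\ell/\sqrt t$ and a kernel $Q$, put $Q^\theta(x,dy)=e^{\theta\cdot(y-x)}Q(x,dy)$. This operation respects composition.

On the support of $\Delta$, both $\theta\cdot(y-x)$ and $\omega(y)/\omega(x)$ are bounded. Moreover, the measure $\omega(x)dx\,|\Delta|(x,dy)$ is symmetric. Hence $\Delta^\theta$ has norm $O(\zeta)$ both on bounded functions and on $L^1(dx)$. By (14), $P_s^\theta$ has norm at most $e^{|\theta|^2s/2}(1+C\ell^{-9})$ on both spaces, and its density is $O(s^{-d/2})$.

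Expand $(P_s+\Delta)^N$. The term $\Delta^N$ has negligible norm, and $P_s^N=P_t$. Every other term has $k$ factors $\Delta$, with $1\le k<N$, and at least one factor $P_s$. Use the density bound for that factor, the supremum norms to its left, and the $L^1$ norms to its right. For each $x$, the term then has a density bounded almost everywhere by a constant times
$$s^{-d/2}(C\zeta)^k\exp\big(|\theta|^2t/2-\theta\cdot(y-x)\big).$$
Minimizing over a countable dense set of $\theta$ gives $O(N^{d/2}(C\zeta)^kg_t(x-y))$ for $|x-y|\le3\ell\sqrt t$. Since $N\zeta\le1$, these terms sum to $O(N^{d/2+1}\zeta g_t)$.

Let $\tilde p_t$ be $p_t$ plus this sum, restricted to $|x-y|\le3\ell\sqrt t$ and modified on null sets. The chain has negligible mass outside this region, and Lemma 3.4 allows us to replace $g_t$ by $p_t$. □

The last lemma prevents the growth of errors. The coefficient of $e$ in its conclusion is close to one, even though the densities need not be continuous.

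**Lemma 3.6.** Let $\mathcal N'$ be the translate of $\mathcal N$ by $v$, where $|v|\le e\le1/\ell$. Let $f,f'$ be Borel functions with $\|f-1\|\lesssim\ell^{-3}$ and $\|f-f'\|\le\zeta\le\ell^{-3}$. Then the probability measures $\mu\propto f\mathcal N$ and $\mu'\propto f'\mathcal N'$ have a coupling $(z,z')$ such that, outside a negligible event,
$$|z-z'|\le e+C(\ell^{-2}e+\zeta).$$

**Proof.** Write $\mu=F\mathcal N$ and $\mu'=F'\mathcal N'$. The two normalizing constants differ by
$$(\mathcal N-\mathcal N')(f-1)+\mathcal N'(f-f')=O(\ell^{-3}e+\zeta).$$
Thus $F$ and $F'$ are $1+O(\ell^{-3})$, and $\|F-F'\|\lesssim\ell^{-3}e+\zeta$. Put
$$\sigma=(\mu-\mu')-(\mathcal N-\mathcal N')=(F-1)(\mathcal N-\mathcal N')+(F-F')\mathcal N'.$$
On the ball $|z|\le\ell$,
$$|\mathcal N-\mathcal N'|\lesssim\ell e\,\mathcal N,\qquad|\sigma|\lesssim(\ell^{-2}e+\zeta)\,\mathcal N.$$
Outside this ball, all the measures have negligible mass.

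Fix a closed set $A$. Put $p=\min\{\mathcal N(A),1-\mathcal N(A)\}$ and $D=\mathcal N(A)-\mathcal N'(A)$. Both signed measures have total mass zero. Hence, up to negligible terms,
$$|D|\lesssim\ell ep,\qquad|\sigma(A)|\lesssim(\ell^{-2}e+\zeta)p.$$
Let $r=C_2(\ell^{-2}e+\zeta)$ and $A'=A^{e+r}$. This set contains both $A$ and $A^r+v$, so (K4) gives $\mathcal N'(A'\setminus A)\ge D+rp/6$. Therefore
$$\mu'(A')-\mu(A)=\mu'(A'\setminus A)-D-\sigma(A)\ge rp/12-C\ell^{-3}|D|-|\sigma(A)|.$$
For $C_2$ large, the negative part of the right side is negligible. The second assertion of (K4) completes the proof. □

**Proof of Theorem 2.1.** Choose $t_0\in(t_*/2,t_*]$ with $t_0/\tau$ a power of two, and put $t_j=2^{-j}t_0$. Let $j_*$ be the largest $j$ with $\sqrt{t_j}\ge\ell^{2d+12}\delta$; then $j_*\le\ell$. Increase $H$ to a multiple of $t_0$. The level-$j$ skeleton of a process is its restriction to the multiples of $t_j$ in $[0,H]$.

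Couple the level-0 skeletons by successive maximal couplings. By (11), they coincide except with probability
$$O(H\ell^2t_0^{-3/2}\delta).\tag{15}$$

Let $1\le j\le j_*$ and $t=t_j$. Given the level-$(j-1)$ skeleton of either process, the new points are independent, and the law of each depends only on its two neighbors $x,y$. Call the pair *good* if $|x-y|\le2\ell\sqrt t$. For a good pair, let $\bar z=(x+y)/2$, let $B$ be the ball about $\bar z$ of radius $\ell\sqrt t$, and define probability measures
$$\mu_{x,y}(dz)\propto1_B(z)\,p_t(x,z)p_t(z,y)\,dz,\qquad\tilde\mu_{x,y}(dz)\propto1_B(z)\,\tilde p_t(x,z)\tilde p_t(z,y)\,dz.$$
For other pairs, let both be the point mass at $\bar z$.

By the exit estimates and Lemma 3.5, the law of three consecutive points $(x,z,y)$ is negligibly close in total variation to a measure whose conditional law given $(x,y)$ is $\mu_{x,y}$ for the diffusion and $\tilde\mu_{x,y}$ for the chain. The mean total variation error in the conditional law is at most twice the error in the joint law. There are $O(H/\tau)$ points in all. We may therefore generate the skeletons from $\mu$ and $\tilde\mu$, at a total variation cost of $H$ times a negligible quantity. At the same cost, all pairs are good.

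Suppose that $(x,y)$ and $(x',y')$ are corresponding good pairs of the diffusion and the chain, with balls $B$ and $B'$. Suppose also that
$$|x-x'|,\ |y-y'|\le e_{j-1}\le\ell^{-2}\sqrt t.\tag{16}$$
On $B\cap B'$, define
$$f(z)=\vartheta(x,z)\vartheta(y,z)\frac{\omega(\bar z)}{\omega(z)},$$
$$f'(z)=\vartheta(x',z)\vartheta(y',z)\frac{\omega(\bar z)}{\omega(z)}\cdot\frac{\tilde p_t(x',z)\tilde p_t(z,y')}{p_t(x',z)p_t(z,y')}.$$
Elsewhere, set $f=f'=1$. By reversibility, $p_t(z,y)=p_t(y,z)\omega(y)/\omega(z)$. Thus, up to negligible errors, $\mu_{x,y}$ and $\tilde\mu_{x',y'}$ are proportional to $f$ and $f'$ times Gaussian measures of covariance $(t/2)\mathrm{Id}$, centered at the respective midpoints.

The rough factor $\omega(\bar z)/\omega(z)=1+O(\ell^{-3})$ is common to $f$ and $f'$. Lemmas 3.4 and 3.5 therefore give
$$\|f-1\|\lesssim\ell^{-3},\qquad\|f-f'\|\lesssim(\ell^{-3}e_{j-1}+\ell^{2d+8}\delta)/\sqrt t\lesssim\ell^{-4}.$$
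Apply Lemma 3.6 after scaling by $\sqrt{t/2}$. Outside a negligible event, the two new points are within distance
$$e_j=(1+C\ell^{-2})e_{j-1}+C\ell^{2d+8}\delta.$$
The admissible couplings form a nonempty compact set with Borel dependence on the endpoints, so they can be selected measurably. If (16) fails or a pair is not good, use the product coupling.

Starting from $e_0=0$ and using $j_*\le\ell$, we get
$$e_j\lesssim\ell^{2d+9}\delta\le\ell^{-3}\sqrt{t_{j_*}},\qquad j\le j_*.$$
Thus the last inequality in (16) holds at every level.

Finally, fill in both paths according to their conditional laws given the level-$j_*$ skeletons. On each interval of length $t_{j_*}$, each path moves by at most $\ell\sqrt{t_{j_*}}\lesssim\ell^{2d+13}\delta$, outside a negligible event. The uniform distance is therefore $O(\ell^{2d+13}\delta)$, except on an event with probability of order (15). Since $\delta=\epsilon^\gamma$ and $1/t_0$ is bounded by a power of $\ell$, this proves (2). □

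**Proof of Corollary 2.1.** Take $R=(\log(1/\epsilon))^2$. The Gibbs measure is invariant for the chain, so $P\{V(X_k^\epsilon)>R/2\}=O(e^{-R/4})$ uniformly in $k$. Outside an event of probability $O(\epsilon)$, the chain stays in $\{V\le R/2\}$ up to time $H$, and all proposed displacements are at most $\epsilon^{\gamma/2}$.

For small $\epsilon$, the $\epsilon^{\gamma/2}$-neighborhood of $\{V\le R/2\}$ lies in $\{V<R\}$. The chain therefore agrees with the chain for $\min(V,R)$ outside the exceptional event. Apply Theorem 2.1 to this energy, whose constant $K$ is bounded by a power of $\log(1/\epsilon)$. When the coupling succeeds, the diffusion also stays in $\{V<R\}$, where it agrees with the diffusion for $V$. □

## 4. Proof of Theorem 2.2

**Proof of Part (a).** Let $r=(\epsilon\log(1/\epsilon))^{1/2}$, with $\epsilon$ small. Each proposed displacement has length in $[r,2r]$ with probability at least $\epsilon^{2/3}$. By (A1) and (A2), it is then accepted with probability at least $s_0/2$. So, with probability tending to one, $x^\epsilon$ has a jump of size at least $r$ in $[0,1]$. Such a path is at distance at least $r/2$ from every continuous path. □

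**Proof of Part (b).** Here $\alpha<1$. For an integer $n_1\ge2$, put
$$n_k=n_1^{k!},\qquad A_k=n_k^{-\alpha},\qquad w(x)=1+\sum_{k\ge1}A_k\cos n_kx,\qquad V=\log w(x_1).$$
Take $n_1$ so large that $3/4\le w\le5/4$ and $\Psi\ge-1/2$ at all differences of values of $V$. Condition (A1) holds because $\sum_kA_k\min(2,n_kr)\lesssim r^\alpha$.

The first coordinates, taken modulo $2\pi$, are Markov processes on the circle. They are described by the one-dimensional operators $L$ and $\Pi=1+\tau L_h$, with $\nu$ the standard normal law. Both operators are self-adjoint for the inner product $(\cdot,\cdot)$ of $L^2(\omega\,dx)$.

Let $Lf=-\lambda f$, with $\lambda>0$ and $(f,f)=1$. Then $f$ and $J=f'/w$ are continuously differentiable. Give the first coordinate an initial density on $[0,2\pi)$ proportional to $(1+c_0f)\omega$, with $c_0>0$ small, and start the other coordinates at zero. Testing the processes at time one with the bounded Lipschitz function $f$ gives
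$$\rho_1(\epsilon)\gtrsim|(f,\Pi^nf)-e^{-\lambda t}|,\qquad n=\lfloor1/\epsilon\rfloor,\quad t=s_0m/d.$$

The spectrum of $-L_h$ lies in $[0,2/\tau]$. On this interval, $\psi(\mu)=(1-\tau\mu)^n$ and its first two derivatives are bounded, so
$$|\psi(\mu)-\psi(\lambda)-\psi'(\lambda)(\mu-\lambda)|\lesssim(\mu-\lambda)^2/(1+\mu).$$
Put $r=(-L_h-\lambda)f$ and $Q=(r,(1-L_h)^{-1}r)$. The spectral theorem gives
$$(f,\Pi^nf)-e^{-\lambda t}=\psi'(\lambda)(f,r)+O(Q+h^2),\qquad\psi'(\lambda)\to-te^{-\lambda t}.\tag{17}$$

Fix $\theta>0$, take $h=\theta/n_k$ and $A=A_k$, and let $k\to\infty$. Then $A^q=\theta^{-q\alpha}\epsilon^\gamma$ and $h=o(A^q)$. We shall choose $\theta$ so that the first term in (17) has order $A^q$ and dominates the error. Implied constants below do not depend on $\theta$, but the $o(\cdot)$ terms may.

For the segment from $x$ to $x+h\xi$, let $z$ be its midpoint, $\bar w$ the average of $w$ over it, and $\hat w$ the average of $w$ at its endpoints. Writing $\Psi$ for $\Psi(D_\xi V)$, we have
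$$\kappa_\xi=(1+\Psi)/\hat w,\qquad D_\xi f=h\xi\,[\bar wJ(z)+O(h|\xi|)].$$
Also $\lambda=\frac12\int J^2w\,dz$ and $\bar w^2/\hat w=2\bar w-\hat w+(\bar w-\hat w)^2/\hat w$. Since $J^2$ is Lipschitz, its integrals against $\bar w-w$ and $\hat w-w$ are $O(h|\xi|)$. Therefore (3) gives
$$(f,r)=\frac12\iint\xi^2J(z)^2\,\frac{(\bar w-\hat w)^2+\Psi\bar w^2}{\hat w}\,dz\,\nu(d\xi)+O(h).\tag{18}$$

The terms of $w$ before the $k$th have total Lipschitz constant $h^{-o(1)}$, and the later terms sum to $o(A)$. Hence
$$\bar w-\hat w=A\cos(n_kz)\Big[\frac{\sin(\theta\xi/2)}{\theta\xi/2}-\cos(\theta\xi/2)\Big]+o(A)\langle\xi\rangle,\tag{19}$$
$$D_\xi V=-2A\sin(n_kz)\sin(\theta\xi/2)/w(z)+o(A)\langle\xi\rangle.\tag{20}$$

Next, $Q^{1/2}$ is the supremum of $(r,v)$ over real $v$ with $(v,(1-L_h)v)\le1$. Since $\kappa_\xi\gtrsim1$, such functions and their Fourier coefficients satisfy
$$h^{-2}\iint(D_\xi v)^2\,dx\,\nu(d\xi)\lesssim1,\qquad\sum_p\min(p^2,h^{-2})|v_p|^2\lesssim1.\tag{21}$$
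By (9),
$$(r,v)=\frac1{2h}\iint e_\xi D_\xi v\,dx\,\nu(d\xi)+\frac12\int J'(1-M)v\,dx,\tag{22}$$
where
$$e_\xi=h^{-1}\kappa_\xi D_\xi f-\xi J(z)=\xi J(z)(\bar w-\hat w)/\hat w+O(A^q\langle\xi\rangle^3).$$
The last integral in (22) is $O(h)$ by (21).

*Case 1: $b_0\ne0$.* Let $\theta\le1$. By (20) and dominated convergence, the term containing $\Psi$ in (18) has absolute value at least $c\theta^qA^q$ for large $k$. The bracket in (19) is $O(\theta^2\xi^2)$, so the other term is $O(\theta^4A^2)+o(A^2)$. The Cauchy–Schwarz inequality in (22) gives
$$Q\lesssim\theta^4A^2+o(A^q).$$
Since $q\le2$, the first term in (17) dominates when $\theta$ is small enough.

*Case 2: $b_0=0$ and $q=2$.* The term containing $\Psi$ in (18) is now $o(A^2)$. As $\theta\to\infty$, the $\nu$-integral of $\xi^2$ times the squared bracket in (19) tends to $1/2$. Thus $(f,r)\ge cA^2$ for every large $\theta$ and all large $k$, with $c$ independent of $\theta$.

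To bound $Q$, put $\phi(x)=A\cos(n_kx)J(x)/w(x)$. By (19),
$$e_\xi=-\tfrac12\xi(\phi+T_\xi\phi)+O(A/\theta)+o(A)\langle\xi\rangle^3.$$
By symmetry of $\nu$ and Gaussian integration by parts, the first term contributes to (22) the amount
$$-\frac1{2h}\iint\xi\phi\,D_\xi v\,dx\,\nu(d\xi)=-\frac12\int\phi\,(M^4v)'\,dx=-\frac12\int(M\phi)(M^3v)'\,dx.$$
The function $(M^3v)'$ is bounded in $L^2$ by (21). Since $J/w$ is uniformly continuous, $\|M\phi\|\lesssim Ae^{-\theta^2/8}+o(A)$. It follows that
$$Q\lesssim A^2/\theta^2+o(A^2).$$
The first term in (17) therefore dominates when $\theta$ is large enough.

In both cases, $\rho_1(\epsilon)$ is at least a positive constant times $\epsilon^\gamma$ along the sequence $\epsilon=(\theta/n_k)^2$, for large $k$. □
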